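# Learning to Crawl a Web That Changes Arbitrarily

Claude

*Autonomous unpublished manuscript*

## Abstract

A web crawler must keep cached pages fresh with limited bandwidth, and a refresh tells it only whether the page has changed since the previous refresh. Upadhyay et al. (2020) obtained $O(\sqrt T)$ regret against the best Poisson refresh policy, assuming that every page changes as a Poisson process with a rate in a known range. In this paper, we let the change times be *arbitrary* sequences fixed in advance. First, we determine the minimax regret against the best stationary policy up to universal constants. For request rates $\zeta_i$ with sum $Z$ and bandwidth $R$, it is $(Z/R)^{1/3}T^{2/3}\sum_i\zeta_i^{2/3}$, provided that no page has more than half of the weight and that each page's proportional share of the budget is at least one refresh. Next, we show that the regret against the best Poisson policy can be reduced to $\tilde O(T^{1/3})$, still with no assumption on the changes. Finally, we show that a crawler can learn *when* to refresh as well as how often. Given any $N$ timetables for each page, it competes with their best feasible combination at regret $\tilde O(T^{2/3}\log^{1/3}N)$.

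## 1 Introduction

A search engine answers queries from stored copies of pages, and these copies go out of date without notice. Its crawler has to divide a limited bandwidth among the pages while knowing little about them. A refresh returns one bit, and the crawler does not even see which of its answers were fresh.

Most of the theory assumes that each page changes as a Poisson process with a constant rate. Cho and Garcia-Molina (2003) and Azar et al. (2018) optimized the refresh rates when the change rates are known, and Busa-Fekete et al. (2025) added noisy side information. Kolobov et al. (2019) and Upadhyay et al. (2020) considered unknown rates. The latter proved that explore-then-commit has regret $O(\sqrt T)$ against the best Poisson refresh policy. For $m$ pages with change rates in $[\xi_{\min},\xi_{\max}]$, their bound contains the factor $e^{\xi_{\max}m/R}/\xi_{\min}$.

Real pages do not change at constant rates. For instance, changes follow the working week (Brewington and Cybenko 2000). Wolf et al. (2002) allow more general change distributions but take them as known. Tripathi and Modiano (2021) allow adversarial staleness costs in a system that is reset after every epoch.

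The work closest to ours is that of Kolobov, Bubeck, and Zimmert (2020), who allow general monotone staleness costs that vary adversarially between rounds. They bound the regret by the number of rounds to the power $2/3$, up to a logarithmic factor. Their analysis assumes that all pages are synchronized at the start of each round, and it charges each round a steady-state cost. It also requires the comparator to refresh every page at some minimum rate $r_{\min}$, and a round lasts $1/r_{\min}$. Optimal freshness policies can abandon pages altogether, and balancing their bound against the cost of this minimum rate gives order $T^{3/4}$.

We study the problem with no model of the changes, and we count the requests that are actually served fresh. Let $n=RT/m$ be the number of refreshes available per page. The table gives our worst-case bounds on the regret divided by $ZT$, the largest possible utility.

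| Comparator | Upper bound | Lower bound |
|---|---|---|
| Best stationary policy | $100\,n^{-1/3}$ | $\Omega(n^{-1/3})$ for all $m\ge2$, $n\ge1$ |
| Best Poisson policy | $O\big((\log n/n)^{2/3}\big)$ | $\Omega(n^{-2/3})$ for $m=2$ and at most $4RT$ refreshes |
| Best choice among $N$ timetables per page | $O\big((\log N\log^2n/n)^{1/3}\big)$ | tight up to logarithms for fixed-interval timetables |

The first row has a sharp version for unequal request rates. The second improves the exponent of Upadhyay et al. for their own benchmark while removing their assumption on the changes. The third lets the comparator exploit daily or weekly patterns, or any other timing that can be listed in advance.

Two difficulties have to be overcome. The first is memory: the effect of a refresh can last arbitrarily long, and different pages need very different time scales. We give each page its own clock and bound all memory effects by the total variation of the clock's period. The second is that a refresh says little about timetables that refresh at other moments. We show that a logarithmic number of refreshes evaluates all timetables of a page at once, with logarithmic average variance.

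Section 2 defines the problem. Section 3 describes the comparators and proves the lower bounds. Section 4 develops the gradient estimator and its sensitivity analysis, and Section 5 derives the first two upper bounds. Section 6 treats timetables, and Section 7 lists open questions. The lemmas are proved in the appendix.

## 2 Problem Formulation

There are $m$ pages, a horizon $T$ and a bandwidth $R$. Page $i$ has a weight $\zeta_i>0$, and $Z=\sum_i\zeta_i$. The crawler knows these quantities.

An *instance* gives each page a finite set $X_i\subset[0,T]$ of change times and a measurable request intensity $z_i:[0,T]\to[0,\zeta_i]$. It is fixed before the crawler starts and is otherwise arbitrary. The cache is initially empty, which we express by putting $0\in X_i$. The age of the current version of page $i$ is
$$a_i(t)=t-\max\{x\in X_i:x\le t\}.$$
The page is *fresh* at time $t$ if it was refreshed during $[t-a_i(t),t]$. The utility of a policy $\pi$ is
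$$U(\pi)=\sum_{i=1}^m\int_0^T z_i(t)\,\mathbf P_\pi(\text{page $i$ is fresh at time }t)\,dt .$$
For $z_i\equiv\zeta_i$, this is the expected utility of Upadhyay et al. (2020) multiplied by $m$.

The crawler sees $z_i(t)$ at time $t$. A refresh at time $t$ returns one bit, which says whether the page changed in $(t',t]$, where $t'$ is its previous refresh. The first refresh of a page returns $1$. If a page is refreshed at times $s<t$, the disjunction of the bits received in $(s,t]$ reveals whether it changed in $(s,t]$. Additional refreshes therefore never destroy information.

A crawler is *admissible* if, on every instance, its expected number of refreshes in each interval $I$ is at most $R|I|$. This is the constraint of Upadhyay et al. It is *within budget* if this holds for $I=[0,T]$.

The regret is $\mathrm{OPT}-U(\pi)$, where $\mathrm{OPT}$ is the best utility on the given instance in one of the following classes.

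- **Poisson policies** ($\mathrm{OPT}_{\rm poi}$) refresh page $i$ at the points of a Poisson process of rate $u_i\ge0$, with $\sum_iu_i=R$.
- **Stationary policies** ($\mathrm{OPT}_{\rm st}$) ignore the bits and refresh page $i$ at the points of any stationary point process of intensity $u_i$, with $\sum_iu_i=R$.
- **Timetables** ($\mathrm{OPT}_{\mathcal S}$). Each page has a known menu $\mathcal S_i$ of finite subsets of $[0,T]$. A selection $(S_1,\dots,S_m)$ is *feasible* if it makes at most $R|I|+2m$ refreshes in every interval $I$. The class consists of the feasible selections, and we assume that there is one.

Our upper bounds hold on every instance. They therefore also hold in expectation for any random change processes that do not react to the crawler.

We write
$$n=RT/m,\qquad n_i=RT\zeta_i/Z .$$
In all constructions and proofs we measure time in units of $1/R$ and utility in units of $Z/R$. Thus $R=Z=1$, $n_i=\zeta_iT$, and every regret is at most $T$.

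## 3 Learning with Arbitrary Changes and Partial Observability

In this section, we first write down the utility of the comparators and then show what no crawler can achieve.

### 3.1 Utility and the Best Stationary Policy

A stationary process of intensity $u$ has a point in a window of length $a$ with probability at most $\min\{1,ua\}$. Equality holds for equally spaced points with a uniformly random phase. Hence
$$\mathrm{OPT}_{\rm st}=\max_u\sum_i\int_0^Tz_i\min\{1,u_ia_i\}\,dt,\qquad \mathrm{OPT}_{\rm poi}=\max_u\sum_i\int_0^Tz_i\,(1-e^{-u_ia_i})\,dt. \tag{1}$$
In particular, $\mathrm{OPT}_{\rm st}\ge\mathrm{OPT}_{\rm poi}$.

### 3.2 Limits of Learnability with Partial Observations

We construct pages for which every informative refresh is wasteful, as in label-efficient prediction (Cesa-Bianchi, Lugosi, and Stoltz 2005). The construction must also prevent the crawler from gaining by predicting good moments to refresh.

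Fix $\beta>0$, put $\ell_i=\beta/\zeta_i$, and let $0<\delta\le\min_i\ell_i$. Take $z_i\equiv\zeta_i$. Page $i$ *restarts* at the points of a Poisson process of rate $1/\ell_i$. Each restart has an independent mark $\omega\in\{0,1,2\}$, and there is one further restart at time $0$ with mark $0$. After a restart at $x$, the page changes at $x$ and at $x+\omega\ell_i+j\delta$ for $j=0,1,\dots$, until the next restart.

The pages are independent and of three kinds.

- An *uncertain* page has a uniformly random sign $\sigma_i$ and a parameter $\Delta_i\in(0,1/16]$. Its marks equal $0,1,2$ with probabilities $\frac14-\sigma_i\Delta_i$, $\frac14+\sigma_i\Delta_i$, $\frac12$.
- A *reference* page is the same with $\Delta_i=0$.
- Every other page has all marks equal to $0$.

The *gap* of a refresh is the time since the previous refresh of that page, or since time $0$ for the first one. A refresh of page $i$ is *long* if its gap exceeds $\ell_i$, and *short* otherwise. It is *isolated* if its gap is at least $2\ell_i$ and it occurs by time $T-2\ell_i$. Put
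$$c_0=1-2/e,\qquad \mu=(1-3e^{-2})/2+c_0/4 .$$
Then $c_0>1/4$ and $\mu+c_0/16<1/2$.

**Lemma 1.** *On this random instance the following hold.*

1. *Given the signs, a policy that ignores the bits earns in expectation at least $\beta(\mu+c_0\sigma_i\Delta_i)$ for each isolated refresh of an uncertain or reference page $i$.*
2. *Let $\pi$ be a crawler within budget that never makes more than $\bar N_i$ long refreshes of page $i$. Then*
$$\mathbb E\,U(\pi)\le\beta\Big(\mu T+4\sum_{i\ \rm uncertain}\bar N_i^2\Delta_i^4\Big)+\delta T .$$

**Theorem 1.**

1. *Suppose that the pages with $n_i\ge1$ can be split into two groups, each of weight at least $\alpha Z$, where $\alpha>0$. For every crawler $\pi$ within budget there is an instance with*
$$\mathrm{OPT}_{\rm st}-U(\pi)\ge c_\alpha\frac ZR\sum_{i:\,n_i\ge1}n_i^{2/3},$$
*where $c_\alpha>0$ depends only on $\alpha$.*
2. *Let $m=2$, $\zeta_1=\zeta_2$ and $RT\ge4$. For every crawler $\pi$ within budget that never makes more than $4RT$ refreshes, there is an instance with $\mathrm{OPT}_{\rm poi}-U(\pi)\ge c\,\frac ZR(RT)^{1/3}$, where $c>0$ is universal.*

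*Proof.* For part 1, let $B=\sum_{n_i\ge1}n_i^{2/3}$. There are at most $B$ pages with $n_i\ge1$. Make the group that contributes more to $B$ uncertain, and use the other group as reference pages. Set
$$\beta=(\alpha/512)^3,\qquad \Delta_i=\tfrac14\beta^{2/3}n_i^{-1/3}.$$

The comparator gives an uncertain page the rate $u_i=\zeta_i$ if $\sigma_i=1$ and the rate $0$ otherwise. It divides the remaining bandwidth among the reference pages in proportion to their weights, and it uses equal spacing with random phases. Since $u_i\ell_i\le\beta/\alpha\le1/2$, all its refreshes in $[2\ell_i,T-2\ell_i]$ are isolated. Their expected number is at least $u_iT-4\beta/\alpha$. By Lemma 1,
$$\mathbb E\,\mathrm{OPT}_{\rm st}\ge\beta\Big(\mu T+\frac18\sum_{i\ \rm uncertain}n_i\Delta_i-\frac{2\beta B}{\alpha}\Big).$$

For the crawler we may take $\bar N_i=T/\ell_i=n_i/\beta$, which gives $4\bar N_i^2\Delta_i^4=n_i\Delta_i/16$. The expected regret is therefore at least
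$$\beta\Big(\frac{\beta^{2/3}B}{128}-\frac{2\beta B}{\alpha}\Big)-\delta T=\frac{\beta^{5/3}B}{256}-\delta T .$$
Take $\delta$ small and choose an instance on which the regret is at least its mean.

For part 2, make page 1 uncertain and page 2 a reference page. Set $\Delta=\Delta_1=(1024T)^{-1/3}$ and $\beta=\Delta/96$, so that $\ell_i=2\beta$. The comparator runs a Poisson process of rate $1$ on page 1 if $\sigma_1=1$, and on page 2 otherwise. Its expected number of isolated refreshes is $(T-8\beta)e^{-4\beta}\ge T-6\beta T$. Hence
$$\mathbb E\,\mathrm{OPT}_{\rm poi}\ge\beta(\mu T+\Delta T/8-3\beta T).$$
With $\bar N_1=4T$ we have $4\bar N_1^2\Delta^4=\Delta T/16$. The expected regret is at least $\Delta^2T/3072-\delta T$, and we finish as before. ∎

## 4 Gradient Estimation and Sensitivity Analysis with Partial Observations

Both objectives in (1) are concave in the rates. This section builds a crawler that estimates their gradients and changes its rates without ever resetting the cache.

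**Clocks.** Page $i$ has a speed $\rho_i(t)>0$ and a clock $P_i(t)=\int_0^t\rho_i(s)\,ds$. Let $t_i(y)$ be the time at which this clock reads $y$. The *clock age* at reading $y$ is
$$A_i(y)=y-P_i\big(t_i(y)-a_i(t_i(y))\big).$$

**Parameters.** The crawler uses a total speed $M\le1$, floors $f_i>0$ with $F:=\sum_if_i\le M-\frac12$, densities $s_i\in(0,1]$, and a distribution on $[0,1]$ for a variable $V''$. It also uses functions $\gamma_i,e_i$ on $[f_i,\infty)$ such that
$$\begin{gathered}0<\gamma_i(r)\le1,\qquad 0<e_i(r)\le r,\\ \gamma_i(r),\ e_i(r)/r\ \text{ are nonincreasing},\qquad r\gamma_i(r),\ e_i(r)\ \text{ are nondecreasing}.\end{gathered}\tag{2}$$
Here $\gamma_i$ will be the probability of exploring, and $e_i$ will control the size of a step. Let $\phi_i$ be a function with
$$\phi_i''=-1/h_i,\qquad h_i(r)=\frac{\gamma_i(r)e_i(r)r^2}{32\,\zeta_i}. \tag{3}$$

**The crawler.** It keeps scores $G_i$, initially $0$, and proceeds as follows.

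1. *Speeds.* At all times, $\rho$ maximizes $\sum_i\big(G_i\rho_i+\phi_i(\rho_i)\big)$ over $\mathcal D=\{\rho:\rho_i\ge f_i,\ \sum_i\rho_i=M\}$.
2. *Regular refreshes.* Page $i$ is refreshed at the readings $(\theta_i+j)/s_i$, $j=0,1,\dots$, where the phase $\theta_i$ is uniform on $[0,1)$.
3. *Tests.* When clock $i$ reads an integer $k\ge0$, let $r_{ik}$ be its speed. With probability $\gamma_i(r_{ik})$ the crawler runs test $(i,k)$. It draws $V,V'$ uniformly from $[0,1]$, draws $V''$, puts $y=k+1+V$, and refreshes the page at the readings $y-V''$, $y-V'$ and $y$. The outcome $Y$ is $1$ if the page changed between readings $y-V''$ and $y$ but not between readings $y-V'$ and $y$. Otherwise $Y=0$.
4. *Reports.* When clock $i$ reads $k+3$, the crawler adds to $G_i$ the amount
$$g_{ik}=\frac{z_i(t_i(y))\,Y}{\gamma_i(r_{ik})\,r_{ik}^2},$$
where $g_{ik}=0$ if the test was not run.

The phases and the variables of all tests are independent. We count among the variables of a test a uniform variable that decides whether it is run. Simultaneous reports are processed one at a time, and the speeds are right-continuous. For the analysis we set $z_i=0$ after time $T$ and let the crawler continue, so that all reports arrive. Only finitely many of them are nonzero.

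Step 2 is systematic sampling (Madow 1949). Step 3 adapts the two-point gradient estimator of Kolobov, Bubeck, and Zimmert (2020) to a moving clock. Put
$$q(A)=\mathbf P(V''>A),\qquad K(A)=A\,q(A).$$
Both vanish for $A\ge1$.

**Lemma 2.**

1. *The speeds before time $t_i(k+3)$ are determined by the variables of the tests other than $(i,k),(i,k+1),\dots$. They do not depend on the phases.*
2. *Given the variables of all other tests, $g_{ik}$ has mean $r_{ik}^{-2}\int_{k+1}^{k+2}z_i(t_i(y))K(A_i(y))\,dy$.*
3. *The expected number of refreshes of page $i$ in an interval $I$ is at most $\mathbb E\int_I(s_i+3\bar\gamma_i(t))\rho_i(t)\,dt$, where $\bar\gamma_i(t)=\max\{\gamma_i(r_{ik}):k\le P_i(t)\le k+2\}$.*

Reports from other pages may slow a clock drastically while one of its tests is in progress. However, only the page's own reports can speed it up. The next lemma shows that this one-sided control bounds the total variation of the period $1/\rho_i$. Let $Q_i=\sum_ke_i(r_{ik})g_{ik}$.

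**Lemma 3.** *From reading $k$ until just after the report of test $(i,k)$,*
$$\rho_i\le2r_{ik}\qquad\text{and}\qquad\rho_i\le r_{ik}+\tfrac32e_i(r_{ik}).$$
*Moreover, the total variation of $1/\rho_i$ is at most $1/f_i+Q_i/(8\zeta_i)$.*

These two lemmas lead to one inequality that serves both comparators in (1). From now on $G_i$ denotes the final score. Define
$$\Omega=\max_{\mathcal D}\sum_i\phi_i-\min_{\mathcal D}\sum_i\phi_i,\qquad W_i=\mathbb E\sum_kr_{ik}g_{ik},\qquad W=\sum_iW_i,\qquad Q=\sum_i\mathbb E\,Q_i .$$

**Lemma 4.** *Assume $\sum_i\zeta_i\le1$. Then $W_i\le2\zeta_iT$ and $\mathbb E\,G_i\le\bar G:=2\Omega+4W$.*

*Further, let $\Phi,H:[0,\infty)\to[0,1]$, where $\Phi$ is concave and nondecreasing and $H=1$ on $[1,\infty)$. Suppose that, for some $\kappa\in[1,5/4]$ and $\Gamma\ge0$,*
$$\Phi(x)-H(A)\le\kappa\,q(A)(x-A)-\Gamma K(A)^2\qquad(x\ge0,\ 0\le A<1). \tag{4}$$
*Put $\tilde U=\sum_i\mathbb E\int_0^Tz_i(t)H\big(A_i(P_i(t))\big)\,dt$. Then every $v\ge0$ with $\sum_iv_i=M$ satisfies*
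$$\sum_i\int_0^Tz_i\,\Phi(v_ia_i)\,dt-\tilde U\le\kappa(\Omega+F\bar G)+3Q+5\sum_i\frac{\zeta_i}{f_i}-\frac{\Gamma W^2}{2T}. \tag{5}$$

## 5 Follow-the-Regularized-Leader Algorithm

We now choose the parameters. For stationary comparators, a page explores at a rate proportional to the sum of its speed and its weight. This choice makes the regularizer (3) bounded, which is why no logarithm appears in the regret.

**Theorem 2.** *For all $m,\zeta,R,T$ there is an admissible crawler $\pi$ such that, on every instance,*
$$\mathrm{OPT}_{\rm st}-U(\pi)\le100\,\frac ZR\sum_i\min\{n_i,n_i^{2/3}\}\le100\,ZT\,n^{-1/3}.$$

*Proof.* The second inequality follows from concavity, since $\sum_in_i=mn$.

Never refresh a page with $n_i\le27$. Such a page contributes at most $n_i\le3\min\{n_i,n_i^{2/3}\}$ to the regret. In the rest of the proof, sums run over the remaining pages, and we may assume that there is at least one. Let
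$$\varepsilon_i=n_i^{-1/3}<\tfrac13,\qquad B=\sum_in_i^{2/3}=T\sum_i\varepsilon_i\zeta_i .$$
If $B>T/32$, doing nothing has regret at most $32B$. Otherwise take $V''=1$ and
$$M=1-\frac{6B}T,\quad f_i=2\varepsilon_i\zeta_i,\quad s_i=1-3\varepsilon_i,\quad e_i(r)=\varepsilon_i(r+\zeta_i),\quad\gamma_i(r)=\frac{e_i(r)}r .$$
Then (2) holds, $F=2B/T$, and $M-F\ge3/4$.

*Bandwidth.* Lemma 3 gives $\bar\gamma_i\rho_i\le\varepsilon_i\rho_i+2\varepsilon_i\zeta_i$. Therefore
$$\sum_i(s_i+3\bar\gamma_i)\rho_i\le M+6B/T=1,$$
and the crawler is admissible by Lemma 2.

*Regularizer.* The function $\psi(x)=x\log(1+1/x)$ takes values in $[0,1]$ and has $\psi''(x)=-1/(x(1+x)^2)$. So $\phi_i(r)=32\,\varepsilon_i^{-2}\psi(r/\zeta_i)$ satisfies (3), and $\Omega\le32B\le T$. Lemma 4 now gives $\bar G\le10T$, and hence
$$F\bar G\le20B,\qquad Q=\sum_i\varepsilon_i(W_i+\zeta_i\mathbb E\,G_i)\le12B,\qquad\sum_i\frac{\zeta_i}{f_i}=\sum_i\frac{n_i^{1/3}}2\le\frac B6 .$$

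*Regret.* Take $\Phi=H=\min\{1,\cdot\}$. Since $q=1$ on $[0,1)$, condition (4) holds with $\kappa=1$ and $\Gamma=0$. The right side of (5) is at most $89B$.

Let $u$ be optimal in (1), and raise its entries on the remaining pages so that they sum to $1$. Replacing $u$ by $v=Mu$ loses at most $(1-M)T=6B$.

Given the speeds, a clock window of length $A$ contains a regular refresh with probability $\min\{1,s_iA\}\ge H(A)-3\varepsilon_i$. Hence $U(\pi)\ge\tilde U-3B$. The regret on the remaining pages is thus at most $98B$. ∎

**Corollary 1.** *If $\max_i\zeta_i\le Z/2$ and all $n_i\ge1$, then the minimax regret against stationary policies is, up to universal constant factors,*
$$\Big(\frac ZR\Big)^{1/3}T^{2/3}\sum_i\zeta_i^{2/3}.$$
*This holds both for admissible crawlers and for crawlers within budget.*

*Proof.* Form a group by adding pages in decreasing order of weight until its weight reaches $Z/4$. Its weight is then at most $Z/2$. Apply Theorem 1 with $\alpha=1/4$, and Theorem 2. ∎

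The bounds remain useful when most pages can never be visited. Suppose that $\zeta_i\propto i^{-s}$ with $1<s<3/2$, that $RT$ is large, and that $m\ge(RT)^{1/s}$. Theorem 1, with page 1 as one of the groups, and Theorem 2 then give a minimax regret of order $\frac ZR(RT)^{1/s}$, however large $m$ is.

We turn to the Poisson comparator. Regular refreshes are more efficient than Poisson ones, and this advantage is at least quadratic in the mean outcome of a test. It can therefore pay for constant exploration and a much larger step size. The regularizer becomes the logarithmic barrier, which Kolobov, Bubeck, and Zimmert (2020) also use.

**Theorem 3.** *There is a universal constant $C$ such that, for all $m,\zeta,R,T$, some admissible crawler $\pi$ satisfies on every instance*
$$\mathrm{OPT}_{\rm poi}-U(\pi)\le C\,Z\,(m/R)^{2/3}\,T^{1/3}\log^{2/3}(2+n).$$
*This crawler never makes more than $4RT$ refreshes.*

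*Proof.* If $n<400$, doing nothing satisfies the bound. Otherwise put $\varepsilon=(\log n/n)^{1/3}\le1/4$. Replacing $\zeta_i$ by $\zeta_i+Z/m$ keeps $z_i\le\zeta_i$ and only doubles $Z$. After normalizing, we may thus assume $\zeta_i\ge1/(2m)$.

Take $V''$ uniform, so that $q(A)=1-A$ on $[0,1]$, and set
$$M=\tfrac45,\qquad f_i=e_i(r)=\varepsilon\zeta_i,\qquad s_i=1,\qquad\gamma_i=\tfrac1{12}.$$
The crawler is admissible by Lemma 2, because $(1+\frac3{12})M=1$. It makes at most $4\sum_i(P_i(T)+1)\le4T$ refreshes. We may take $\phi_i(r)=(384/\varepsilon)\log r$, and then
$$\Omega\le\frac{384\,m}\varepsilon\log\frac2\varepsilon .$$

*Freshness.* Fix a page and a reading $y\ge2$. Condition on the speeds up to time $t_i(y)$, and write $A=A_i(y)$. If $A\ge1$, the window $[y-A,y]$ contains a regular refresh.

Suppose $A<1$. Only the tests with $k\in\{\lfloor y\rfloor-2,\lfloor y\rfloor-1,\lfloor y\rfloor\}$ can place refreshes in the window. By Lemma 2, their variables are independent of the conditioning. Each of the three readings of a test has a uniform fractional part, so the number $N'$ of test refreshes in the window has mean $3A/12=A/4$.

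Pairs of refreshes from different tests contribute at most $(A/4)^2/2$ to $\mathbb E\binom{N'}2$. Each pair within one test contains a refresh with its own independent uniform offset. Given the other member of the pair, this refresh lies in the window with probability at most $A$. Such pairs therefore contribute at most $3A^2/12$. It follows that
$$\mathbf P(N'\ge1)\ge\mathbb EN'-\mathbb E\tbinom{N'}2\ge A/4-9A^2/32 .$$
Independently, the window contains a regular refresh with probability $A$. The page is thus fresh with probability at least
$$H(A):=A+(1-A)\big(A/4-9A^2/32\big)\in[0,1].$$
The readings below $2$ take time at most $2/f_i$, so $U(\pi)\ge\tilde U-2m/\varepsilon$.

*Condition (4).* Let $\kappa=5/4$ and $\Phi(x)=1-e^{-\kappa x}$. The maximum of $\Phi(x)-\kappa(1-A)x$ over $x$ is $A+(1-A)\log(1-A)$. Hence
$$\Phi(x)-H(A)-\kappa q(A)(x-A)\le(1-A)\Big(\log(1-A)+A+\frac{9A^2}{32}\Big)\le-\frac7{32}(1-A)A^2 .$$
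So (4) holds with $\Gamma=1/5$.

*Regret.* Let $u$ be optimal in (1) and take $v=\frac45u$, so that $\Phi(v_ia_i)=1-e^{-u_ia_i}$. We have $F=\varepsilon$ and $Q\le\varepsilon\bar G$. By (5),
$$\mathrm{OPT}_{\rm poi}-U(\pi)\le4\Omega+\frac{7m}\varepsilon+17\varepsilon W-\frac{W^2}{10T}\le4\Omega+\frac{7m}\varepsilon+723\,\varepsilon^2T .$$
Each term is $O(mn^{1/3}\log^{2/3}n)$. ∎

The crawler of Theorem 3 obeys the bandwidth constraint of Upadhyay et al. (2020), but it is not itself a Poisson policy. By part 2 of Theorem 1, its exponent $1/3$ is optimal among crawlers with the same cap on the number of refreshes.

## 6 Exponential Weights over Timetables

A stationary policy cannot use the fact that a page is updated every morning. In this section, we compete with arbitrary timetables.

The estimator rests on an ordering. At a given time $t$, sort the timetables of a page by their most recent refresh. The stale ones then form an initial segment, and we estimate its indicator by a random dyadic telescoping sum. Telescoping of this kind is familiar from multilevel Monte Carlo (Giles 2008) and from chaining under partial feedback (Cesa-Bianchi et al. 2017). Zuo (2026) studies the related problem of ordered experts with two-point feedback.

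**Lemma 5.** *Fix a page, a time $t$, an integer $D\ge1$, times $s(S)\le t$ indexed by a finite set $\mathcal S$, and a distribution $p$ with full support on $\mathcal S$. Let $\chi(S)$ indicate that the page changes in $(s(S),t]$. Using $2D+2$ refreshes, drawn in advance from among the times $s(S)$ and $t$, one can compute $\hat\chi:\mathcal S\to[0,\infty)$ with*
$$\mathbb E\hat\chi(S)\le\chi(S)\ \text{ for all }S,\qquad\langle p,\chi-\mathbb E\hat\chi\rangle\le2^{-D},\qquad\mathbb E\langle p,\hat\chi^2\rangle\le1+D/2 .$$

Timetables concentrate their refreshes at fixed moments, so here we require the crawler only to be within budget.

**Theorem 4.** *There is a universal constant $C$ such that, for any menus of size at most $N$, where $N\ge2$, some crawler $\pi$ within budget satisfies on every instance*
$$\mathrm{OPT}_{\mathcal S}-U(\pi)\le C\,Z\,(m/R)^{1/3}\,T^{2/3}\,(\log N)^{1/3}\log^{2/3}(2+n).$$

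*Proof.* If $n<3$, doing nothing satisfies the bound. Otherwise set
$$D=\lceil\log_2(2+n)\rceil,\qquad J=\big\lceil(n^2\log N/D)^{1/3}\big\rceil,\qquad L=T/J .$$
The quantity rounded in the definition of $J$ is at least $1$. Divide the horizon into $J$ blocks of length $L$.

Let $\mathcal P$ be the polytope of tuples $p=(p_1,\dots,p_m)$, with $p_i$ a distribution on $\mathcal S_i$, whose expected total number of refreshes in each block is at most $L+2m$. It contains every feasible selection. Delete the timetables to which no point of $\mathcal P$ gives positive mass. The entropic minimizers below then have full support.

*The crawler.* Let $p^1$ minimize $\sum_i\zeta_i\mathrm{KL}(p_i\|\text{uniform})$ over $\mathcal P$. In block $b$, the crawler does the following for each page $i$.

1. It refreshes the page at the start of the block and follows a timetable drawn from $p_i^b$.
2. It draws $t$ uniformly from the block. For each $S\in\mathcal S_i$, let $s(S)$ be the later of the start of the block and the last point of $S$ up to $t$.
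3. It applies Lemma 5 with $p_i^b$ and puts $\hat\lambda_i^b=(z_i(t)/\zeta_i)\,\hat\chi$.

All these refresh times can be drawn at the start of the block. At its end, the crawler sets
$$p^{b+1}=\arg\min_{p\in\mathcal P}\sum_i\zeta_i\big(\eta\langle p_i,\hat\lambda_i^b\rangle+\mathrm{KL}(p_i\|p_i^b)\big).$$

*Regret without the budget.* Let $p^\star\in\mathcal P$ be the best feasible selection. The point $p^{b+1}$ is the weighted entropic projection of $p^be^{-\eta\hat\lambda^b}$ onto $\mathcal P$. Such a projection does not increase the divergence from $p^\star$, and this divergence is at most $\log N$ at the start. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and summing over the blocks, we get the usual inequality
$$\sum_{b,i}\zeta_i\langle p_i^b-p_i^\star,\hat\lambda_i^b\rangle\le\frac{\log N}\eta+\frac\eta2\sum_{b,i}\zeta_i\langle p_i^b,(\hat\lambda_i^b)^2\rangle. \tag{6}$$

Let $\lambda_i^b(S)$ be the average of $(z_i(t)/\zeta_i)\chi(S)$ over the times $t$ in block $b$. Then $\zeta_iL\lambda_i^b(S)$ is the mass of stale requests in the block when $S$ is supplemented by a refresh at its start.

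Extra refreshes only help. So the comparator's stale mass is at least $L\sum_{b,i}\zeta_i\langle p_i^\star,\lambda_i^b\rangle$, while the crawler's expected stale mass is at most $L\,\mathbb E\sum_{b,i}\zeta_i\langle p_i^b,\lambda_i^b\rangle$. By Lemma 5 and (6), the regret is at most
$$L\Big(\frac{\log N}\eta+\frac{\eta J(D+2)}4\Big)+T2^{-D}=T\sqrt{\frac{(D+2)\log N}J}+T2^{-D}$$
for $\eta=2\sqrt{\log N/(J(D+2))}$.

*The budget.* Each block uses at most $L+m(2D+5)$ refreshes in expectation. We stop the crawler after $\lfloor T/(L+m(2D+5))\rfloor$ blocks, so that it is within budget. The time left uncovered is at most $Jm(2D+5)+L$. The regret is therefore at most
$$T\sqrt{\frac{(D+2)\log N}J}+T2^{-D}+Jm(2D+5)+\frac TJ=O\big(mn^{2/3}(D^2\log N)^{1/3}\big).\qquad∎$$

As an application, consider the fixed-interval policies, which refresh page $i$ at the times $o_i+jd_i$ for $j\ge0$, with $o_i\ge0$ and $\sum_i1/d_i\le R$. Upadhyay et al. (2020) explain why their sensitivity analysis does not extend to this class. We allow both the periods and the offsets to be chosen in hindsight.

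**Corollary 2.** *Some crawler within budget has regret $O\big(ZTn^{-1/3}\log(2+RT)\big)$ against the best fixed-interval policy on every instance. For equal weights, $m\ge2$ and $n\ge1$, this is optimal up to the logarithm.*

*Proof.* We may assume $n\ge3$. Round every refresh time up to a multiple of $1/T$, and drop those beyond $T$. Since $d_i\ge1$, each page has at most $T+1$ refreshes, so this costs at most $(T+1)/T\le2$ in utility. A rounded timetable has at most $|I|/d_i+2$ points in an interval $I$, so the rounded selection is feasible.

A rounded timetable is determined by the position of $(o_i,d_i)$ relative to the $O(T^3)$ lines $o+jd=l/T$, for integers $0\le j\le T$ and $0\le l\le T^2$. There are therefore $N=O(T^6)$ rounded timetables, and Theorem 4 applies.

The best offsets do at least as well as random ones, so the lower bound follows from Theorem 1. ∎

## 7 Conclusion

Learning to crawl from single bits does not need a stochastic model of the web. For arbitrary change sequences, we have determined the minimax regret against stationary policies up to constants, including its dependence on the bandwidth and on the individual request rates. The same exponent $2/3$ suffices to compete with any polynomially large menu of timetables. Against Poisson policies, the exponent falls to $1/3$.

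Several questions remain. We have not shown that the logarithmic factors in Theorems 3 and 4, or the dependence on $m$ in Theorem 3, are necessary. Our comparators do not react to their own observations, and our timetables are known in advance. It would be useful to compete with policies driven by live signals, such as those of Busa-Fekete et al. (2025). Finally, our bandwidth constraints hold in expectation, and we leave open the minimax regret when exactly one page is refreshed in each time slot.

## Appendix A: Proof of Lemma 1

Fix a page and drop its index. The *quiet period* of a restart at $x$ runs from $x$ until $x+\omega\ell$ or the next restart, whichever comes first. It ends with a change. Outside the quiet periods, a refresh keeps the page fresh for time at most $\delta$. Inside a quiet period, the page is fresh from the first refresh onward, and we credit that refresh with the remaining length of the period.

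**The value of a refresh.** Let a refresh at time $y$ follow one at time $y'$, with $y'=0$ for the first refresh. Condition on the signs, the crawler's random seed, all other pages, and this page's marked restarts up to $y'$. These determine $y$, because the crawler learns nothing about the page between the two refreshes. The time $y'$ is a stopping time, so the marked restarts after it form a fresh marked Poisson process.

The refresh earns credit only if the last restart before $y$ comes after $y'$. This restart lies at distance $v\ell$ from $y$ with density $e^{-v}$. The remaining length of its quiet period then has mean $\ell\,\mathbb E[1-e^{-(\omega-v)_+}]$. Multiplying by $\zeta$, the expected credit is $\beta\Psi((y-y')/\ell)$, where
$$\Psi(x)=\int_0^x\mathbb E\,(e^{-v}-e^{-\omega})_+\,dv .$$

For an uncertain or reference page, $\Psi$ is nondecreasing and equals $\mu+c_0\sigma\Delta$ on $[2,\infty)$. For the other pages, $\Psi=0$. The time credited to an isolated refresh lies inside $[0,T]$, and different refreshes are credited disjoint times. This proves part 1.

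For short refreshes, the marks $\omega=2$ give
$$\Psi(2)-\Psi(1)=\tfrac12(e^{-1}-2e^{-2})>\tfrac{c_0}{16}+\tfrac1{32}.$$
Hence $\Psi\le\mu-1/32$ on $[0,1]$. Let $N_i^{\rm l}$ and $N_i^{\rm s}$ count the long and short refreshes of page $i$. The expected total number of refreshes is at most $T$, so
$$\mathbb E\,U(\pi)\le\delta T+\beta\mu T+\beta\sum_{i\ \rm uncertain}\Big(c_0\Delta_i\,\mathbb E[\sigma_iN_i^{\rm l}]-\frac{\mathbb EN_i^{\rm s}}{32}\Big). \tag{7}$$

**The information in a refresh.** Fix an uncertain page. Reveal the crawler's seed, all other pages, the restart times of this page, and which of its marks equal $2$. The law of this information does not depend on $\sigma$. Given $\sigma$, the hidden marks are independent Bernoulli variables with mean $\frac12+2\sigma\Delta$.

A long refresh returns $0$ exactly when its gap lies inside a quiet period with mark $2$. Its bit is therefore already determined. The bit of a short refresh is determined once we uncover the mark of the most recent restart. So the crawler can be simulated by uncovering at most $N^{\rm s}$ hidden marks.

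Let $\mathbf P_\pm$ be the law of everything revealed or uncovered when $\sigma=\pm1$. One mark contributes the divergence
$$4\Delta\log\frac{1+4\Delta}{1-4\Delta}\le\frac{128}3\Delta^2 .$$
By the chain rule, $\mathrm{KL}(\mathbf P_\pm\|\mathbf P_\mp)\le\frac{128}3\Delta^2\,\mathbb E_\pm N^{\rm s}$. Averaging the two bounds and using Pinsker's inequality, the total variation distance is at most $5\Delta\sqrt x$, where $x=\mathbb EN^{\rm s}$.

Since $0\le N^{\rm l}\le\bar N$, it follows that $\mathbb E[\sigma N^{\rm l}]\le\frac52\bar N\Delta\sqrt x$. The summand in (7) is thus at most
$$\tfrac23\bar N\Delta^2\sqrt x-x/32\le4\bar N^2\Delta^4 .\qquad∎$$

## Appendix B: Proof of Lemma 2

The page did not change between readings $y-V'$ and $y$ exactly when $A_i(y)\ge V'$. It changed between readings $y-V''$ and $y$ exactly when $A_i(y)<V''$. Therefore
$$Y=\mathbf 1\{V'\le A_i(y)<V''\}.$$
On a fixed instance, a report is thus a function of the variables of its own test and of the earlier speeds. It does not depend on which other refreshes were made. The speeds in turn depend only on the reports made so far. Part 1 follows by induction over the reports.

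Now condition on all tests other than $(i,k)$. This fixes $r_{ik}$, as well as $t_i$ and $A_i$ on $[0,k+2]$. The test is run with probability $\gamma_i(r_{ik})$, the reading $y$ is uniform on $[k+1,k+2]$, and $\mathbf P(V'\le A<V'')=K(A)$. This gives part 2.

Given the speeds, the expected number of regular refreshes in $I$ is $s_i\int_I\rho_i\,dt$. Consider next one of the three refreshes of test $(i,k)$. Its reading minus $k$ has a density $p$ on $[0,2]$ that does not depend on $k$. The fractional part of the reading is uniform, so $\sum_{k\in\mathbb Z}p(y-k)=1$ for almost every $y$. By part 1 and the substitution $y=P_i(t)$, the expected number of such refreshes in $I$ is
$$\mathbb E\int_I\sum_{k\ge0}\gamma_i(r_{ik})\,p(P_i(t)-k)\,\rho_i(t)\,dt\le\mathbb E\int_I\bar\gamma_i(t)\rho_i(t)\,dt .$$
Adding the three contributions proves part 3. ∎

## Appendix C: Proof of Lemma 3

**The effect of one report.** The optimality conditions provide a multiplier $\Lambda$ with $G_j+\phi_j'(\rho_j)\le\Lambda$ for all $j$, with equality when $\rho_j>f_j$. Suppose that a report adds $g$ to $G_i$ and moves the speeds from $\rho^-$ to $\rho^+\ne\rho^-$.

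Some coordinate $j$ decreases. For this coordinate,
$$\Lambda^-=G_j^-+\phi_j'(\rho_j^-)<G_j^++\phi_j'(\rho_j^+)\le\Lambda^+ .$$
Any coordinate $j$ that increases therefore satisfies
$$G_j^++\phi_j'(\rho_j^+)=\Lambda^+>\Lambda^-\ge G_j^-+\phi_j'(\rho_j^-).$$
Since $\phi_j'$ is decreasing, this forces $j=i$. Thus only the reporting page can speed up, and
$$\int_{\rho_i^-}^{\rho_i^+}\frac{dr}{h_i(r)}\le g. \tag{8}$$

**Small steps.** Drop the index $i$. We show by induction on $k$ that the report of test $k$ raises the speed from its current value $r$ to at most $r+e(r)/4\le5r/4$.

At most two reports of this page occur after reading $k$ and before this report, so $r\le(5/4)^2r_k\le2r_k$. By (2), $\gamma(r)r^2\le4\gamma(r_k)r_k^2$. Hence
$$g_k\le\frac{\zeta}{\gamma(r_k)r_k^2}\le\frac{4\zeta}{\gamma(r)r^2}=\frac{e(r)}{8h(r)} .$$
Also by (2), $h\le(5/4)^3h(r)<2h(r)$ on $[r,r+e(r)/4]$. The integral of $1/h$ over this interval therefore exceeds $g_k$, and (8) completes the induction.

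The period in the lemma contains at most three reports of the page. During it, the speed is thus at most $(5/4)^3r_k<2r_k$. It is also at most $r_k+\frac34e(2r_k)\le r_k+\frac32e(r_k)$.

**Total variation.** For $f\le r\le2r_k$ we have
$$\frac{h(r)}{r^2}\le\frac{e(2r_k)}{32\zeta}\le\frac{e(r_k)}{16\zeta}.$$
By (8), the report of test $k$ therefore lowers $1/\rho$ by
$$\int_{\rho^-}^{\rho^+}\frac{dr}{r^2}\le\frac{e(r_k)g_k}{16\zeta}.$$
Nothing else lowers $1/\rho$, so its decreases total at most $Q_i/(16\zeta)$. Since $0<1/\rho\le1/f$, its increases total at most $1/f$ more than its decreases. ∎

## Appendix D: Proof of Lemma 4

Write $w_i(y)=1/\rho_i(t_i(y))$ and $w_{ik}=1/r_{ik}$, so that $dt=w_i(y)\,dy$. For a function $\varphi$ of the clock age, define
$$\nu(\varphi)=\sum_i\nu_i(\varphi),\qquad\nu_i(\varphi)=\mathbb E\sum_{k\ge0}w_{ik}\int_{k+1}^{k+2}z_i(t_i(y))\,\varphi(A_i(y))\,dy .$$
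By Lemma 3, $w_{ik}\le2w_i(y)$ on $[k+1,k+2]$, and so $\nu_i(1)\le2\zeta_iT$. By Lemma 2, $W_i=\nu_i(K)\le2\zeta_iT$. The Cauchy–Schwarz inequality gives
$$\nu(K^2)\ge\frac{W^2}{2T}. \tag{9}$$

**The linear problem.** We use the be-the-leader inequality (Kalai and Vempala 2005): if $x_j$ maximizes $F_0+\dots+F_j$ over $\mathcal D$ for each $j$, then $\sum_jF_j(x_j)\ge\sum_jF_j(v')$ for every $v'\in\mathcal D$. Take $F_0=\sum_i\phi_i$, and let the later functions be the linear terms added by the reports, in order of arrival. This yields
$$\sum_iG_iv_i'\le\Omega+\sum_{i,k}g_{ik}\rho_{ik}^+, \tag{10}$$
where $\rho_{ik}^+$ is the speed of page $i$ just after the report of test $(i,k)$.

First choose $v'$ to give page $i$ all the speed above the floors, so that $v_i'\ge1/2$. Since $\rho_{jk}^+\le2r_{jk}$ for all $j$ and $k$, we obtain $\mathbb E\,G_i\le2\Omega+4W=\bar G$.

Next choose $v'=f+(1-F/M)v$. Then $\mathbb E\sum_iG_i(v_i-v_i')\le F\bar G$. Using $\rho_{ik}^+\le r_{ik}+\frac32e_i(r_{ik})$ in (10), we get
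$$\mathbb E\sum_{i,k}g_{ik}(v_i-r_{ik})\le\Omega+F\bar G+\tfrac32Q. \tag{11}$$

**From utility to the linear problem.** Fix a page and drop its index. Let $\bar w_k$ be the supremum of $w$ on $[k,k+2)$, and let $\delta_k$ be its oscillation there. Take $y\in[k+1,k+2)$, and write $A=A(y)$ and $a=a(t(y))$. We claim that
$$w(y)\big(\Phi(va)-H(A)\big)\le\kappa w_k^2K(A)(v-r_k)-\Gamma w_kK(A)^2+2\delta_k. \tag{12}$$

If $A\ge1$, the left side is at most $0$ and $K(A)=0$, so (12) holds.

If $A<1$, then $a=\int_{y-A}^yw\le A\bar w_k$. Since $\Phi$ is nondecreasing and concave with values in $[0,1]$,
$$w_k\Phi(va)\le w_k\Phi(v\bar w_kA)\le\bar w_k\Phi(vw_kA)\le w_k\Phi(vw_kA)+\delta_k .$$
Replacing $w(y)$ by $w_k$ on the left side of (12) changes it by at most $\delta_k$, because $|\Phi-H|\le1$. That side is therefore at most $w_k\big(\Phi(vw_kA)-H(A)\big)+2\delta_k$. Applying (4) with $x=vw_kA$ proves (12).

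Now multiply (12) by $z(t(y))$, integrate over $y$, sum over $k$ and over the pages, and take expectations.

- By Lemma 2, the first term becomes $\kappa$ times the left side of (11).
- The second term becomes $-\Gamma\nu(K^2)$, which (9) bounds.
- Each jump of $w$ enters at most two of the $\delta_k$. By Lemma 3, the last term contributes at most $4\sum_i\zeta_i/f_i+Q/2$.

Finally, the readings in $[0,1)$ take time at most $1/f_i$ and contribute at most $\sum_i\zeta_i/f_i$. Since $\frac32\kappa+\frac12\le3$, adding these bounds gives (5). ∎

## Appendix E: Proof of Lemma 5

Order $\mathcal S$ by increasing $s(S)$. Partition $(0,1]$ in this order into left-open intervals $I_S$ of length $p(S)$, and put $\xi(v)=\chi(S)$ for $v\in I_S$. Then $\xi(v)=\mathbf 1\{v\le\tau\}$ for some unknown $\tau\in[0,1]$. Given a refresh at time $t$, the value $\xi(v)$ can be read with one more refresh, at the time $s(S)$ for which $v\in I_S$.

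Independently for $d=1,\dots,D$, draw uniformly one of the $2^{d-1}$ dyadic intervals $(l_d,r_d]$ of length $2^{1-d}$, and let $c_d$ be its midpoint. Read $\xi$ at the point $1$ and at all $c_d$ and $r_d$. This takes $2D+2$ refreshes. Define
$$\hat\xi(v)=\xi(1)+\sum_{d=1}^D\hat\xi_d(v),\qquad\hat\xi_d(v)=2^{d-1}\big(\xi(c_d)-\xi(r_d)\big)\mathbf 1\{l_d<v\le c_d\}.$$
Every term is nonnegative, since $\xi$ is nonincreasing.

Let $\lceil v\rceil_d$ denote $v$ rounded up to a multiple of $2^{-d}$. Then $\mathbb E\hat\xi_d(v)=\xi(\lceil v\rceil_d)-\xi(\lceil v\rceil_{d-1})$, and so
$$\mathbb E\hat\xi(v)=\xi(\lceil v\rceil_D)\le\xi(v).$$
The two sides differ on a set of measure at most $2^{-D}$.

The function $\hat\xi_d$ is nonzero only if $c_d\le\tau<r_d$, which holds for at most one of the intervals at level $d$. Hence
$$\mathbb E\int_0^1\hat\xi_d^2\,dv\le2^{1-d}\cdot4^{d-1}\cdot2^{-d}=\tfrac12 .$$
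The levels are independent, so
$$\mathbb E\int_0^1\hat\xi^2\,dv=\int_0^1(\mathbb E\hat\xi)^2\,dv+\sum_{d=1}^D\int_0^1\operatorname{Var}\hat\xi_d\,dv\le1+\frac D2 .$$

Finally, let $\hat\chi(S)$ be the average of $\hat\xi$ over $I_S$. The first two claims follow by integration, and the third follows from Jensen's inequality. ∎
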